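# The Batch Complexity of Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how often Thompson sampling needs feedback. The algorithm is left unmodified, the prior is arbitrary, and performance is measured by Bayesian regret. In $K$-armed bandits, $\lceil\log_2\log_2T\rceil$ batches fixed in advance give regret $O(\sqrt{KT\log K})$. Our main result covers linear Markov decision processes (MDPs) of dimension $d$ and episode length $H$. There, $O(H+\log\log T)$ fixed batches give regret $O(d\sqrt{H^3T}\log T)$ plus a lower order term, which is the minimax rate up to the factor $\log T$. The bound survives any additional feedback, so it also establishes this rate for fully sequential posterior sampling. Conversely, Thompson sampling needs $\Omega(H+\log\log T)$ batches for $\sqrt T$-type regret, already in dimension four.

## 1 Introduction

Thompson sampling [21] draws a model from the posterior and acts optimally for it. Most of its theory assumes that the posterior is refreshed after every interaction. In clinical trials and large online systems, it is refreshed only a few times.

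Specially designed algorithms tolerate very rare feedback. Successive elimination attains nearly minimax regret in multi-armed bandits with $O(\log\log T)$ batches, and this many are necessary [17, 5]. For tabular MDPs, Zhang et al. [25] combine policy elimination with optimal design and use $O(H+\log\log T)$ batches. Less is known for linear MDPs [10]. The minimax rate $d\sqrt{H^3T}$ [26] is attained, up to logarithms, by an optimistic algorithm that monitors every episode and switches policy about $dH\log T$ times [7]. The fixed schedule of [22] needs polynomially many batches. The survey [23] discusses the gap between these results and the lower bound of [18]. More recently, Hu et al. [8] obtained regret of order $T^{3/4}$ with $O(H\log\log T)$ oracle calls.

Kalkanlı and Özgür [11] asked whether Thompson sampling can compete with algorithms built for batches. With an adaptive batching rule, they obtained frequentist regret $O(\sqrt{KT\log T})$ from $O(K\log T)$ batches in the worst case. Karbasi et al. [12] use the same order of batches. Karpov and Zhang [13] reach $O(\log\log T)$ for two arms, after inflating the variance and adding an elimination step. For MDPs, Goo and Hong [6] proved minimax Bayesian regret for fully sequential posterior sampling in tabular and linear mixture models. We know of no such result for linear MDPs, whose number of unknown parameters grows with the state space.

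We answer the question of [11] for Bayesian regret, under every prior, from bandits to linear MDPs. Thompson sampling needs no adaptive batching rule, elimination, experimental design or reachability assumption. Our central theorem bounds the regret of a single episode under an arbitrary feedback schedule. It asks only that $3H+1$ sufficiently long rounds of feedback have been completed. Both the batched and the sequential guarantees follow from it. We also prove that the dependence on $H$ is unavoidable for Thompson sampling.

## 2 Problem Formulation

### 2.1 Notations

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|x\|_A^2=x^\top Ax$, and $p(f)$ for the mean of $f$ under $p$. We set $\psi(x)=x/(1+x)$. Throughout, $T\ge4$.

### 2.2 Bandits and Linear MDPs

The sets of states and actions, $\mathcal S$ and $\mathcal A$, are finite but arbitrarily large. Each pair $z=(s,a)$ has a known feature $\phi(z)\in\mathbb R^d$ with $\|\phi(z)\|\le1$. An episode starts from a fixed state and lasts $H$ steps. A model $\theta$ specifies, for every step $h$ and pair $z$, the joint law of a reward $y_h\in[0,1]$ and the next state. The mean reward and the transition kernel are linear:
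$$r_h^\theta(z)=\phi(z)^\top\rho_h^\theta,\qquad P_h^\theta(s'\mid z)=\phi(z)^\top\mu_h^\theta(s').$$
Write $\mu_h^\theta(V)=\sum_sV(s)\mu_h^\theta(s)$, so that $P_h^\theta V=\phi^\top\mu_h^\theta(V)$. We use the usual normalization $\|\rho_h^\theta\|\le\sqrt d$ and $\|\mu_h^\theta(V)\|\le\sqrt d\|V\|_\infty$. The case $H=1$ is the linear bandit. If, in addition, the features are the standard basis of $\mathbb R^K$, it is the $K$-armed bandit.

Let $v^\theta(\pi)$ be the value of a policy $\pi$, and let $v_*^\theta$ be the optimal value. The true model $\theta^*$ is drawn from a known, arbitrary prior. If the agent plays $\pi_t$ in episode $t$, we put
$$\mathrm{reg}_t=\mathbb E\big[v_*^{\theta^*}-v^{\theta^*}(\pi_t)\big],\qquad \mathrm{BR}(T)=\sum_{t=1}^T\mathrm{reg}_t.$$

### 2.3 Feedback Schedules

Let $\mathcal H_t$ be generated by all policies and trajectories before episode $t$, together with any independent randomness used for scheduling. Trajectories include rewards. The agent's information is an increasing family of $\sigma$-fields $\mathcal G_t\subseteq\mathcal H_t$, where $\mathcal G_t$ contains $\pi_1,\dots,\pi_{t-1}$. In the *sequential* schedule, $\mathcal G_t=\mathcal H_t$. In a *batched* schedule, trajectories are revealed only when their batch ends.

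Deterministic intervals of episodes $I_1<\dots<I_R$ are called *rounds of feedback before episode $t$* if the trajectories of each $I_j$ are always known when $I_{j+1}$ begins, and those of $I_R$ are always known when episode $t$ begins. Further feedback may arrive at any time.

## 3 Batched Thompson Sampling

A *planner* maps each model $\theta$ to a deterministic Markov policy $\pi^\theta$ with $v^\theta(\pi^\theta)\ge v_*^\theta-1/T$. Let $\Pi$ be its range, and suppose that it uses at most $e^L$ different decision rules at each step. Optimal action values have the form $\phi^\top w$ with $\|w\|\le H\sqrt d$, which gives two natural choices.

- The *exact planner* is greedy for $\phi^\top w$, with fixed tie-breaking. Counting sign patterns of linear forms gives $L=O(d\log(2|\mathcal S||\mathcal A|))$.
- Rounding $w$ to accuracy $1/(2HT)$ before acting greedily gives $L=O(d\log(dHT))$, whatever the sizes of $\mathcal S$ and $\mathcal A$.

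> **Algorithm 1: Thompson sampling**
>
> For $t=1,\dots,T$: draw a fresh sample $\theta_t$ from the law of $\theta^*$ given $\mathcal G_t$, and play $\pi_t=\pi^{\theta_t}$ for one episode.

Let $\pi^*=\pi^{\theta^*}$, and let $p_t$ be its law given $\mathcal G_t$. Given $\mathcal H_t$ and $\theta^*$, the policy $\pi_t$ has law $p_t$. This yields the posterior sampling identity [19, 16]: for every $\mathcal G_t$-measurable function $e\ge0$ on $\Pi$,
$$\mathbb E\,e(\pi_t)=\mathbb E\,p_t(e)=\mathbb E\,e(\pi^*).\tag{1}$$

## 4 Main Results

We begin with bandits, where the argument is short.

**Theorem 1.** *Let $H=1$, let there be $K\ge2$ actions, and use the exact planner. Suppose that $D=d\log(2K)\le T$ and $1\le M\le\log_2T$. There is a fixed schedule of at most $M$ batches such that, for every prior,*
$$\mathrm{BR}(T)\le C\sqrt{DT}\,(T/D)^{1/(2^{M+1}-2)}.$$
*In particular, $M=\lceil\log_2\log_2T\rceil$ gives $\mathrm{BR}(T)\le C\sqrt{dT\log K}$.*

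The exponent of $T$ is $1/(2-2^{1-M})$, which no $M$-batch algorithm can improve [17, 5]. For $K$ arms, the last bound has the same order as the information-theoretic bound for sequential Thompson sampling [20].

The next theorem is our central result. Put $\Gamma=dH(2+L+\log T)$.

**Theorem 2.** *Consider any prior on linear MDPs and any feedback schedule. Suppose that there are $3H+1$ rounds of feedback before episode $t_0\le T$. Suppose that each has at least $m$ episodes, and that the last has $n$. Then*
$$\mathrm{reg}_{t_0}\le Cd\sqrt{\frac{H^3}{n}}\,\log T+\Gamma^Cm^{-5/9}.$$

The proof is in the appendix. What matters about the exponent $5/9$ is that it exceeds $1/2$. The $3H$ preliminary rounds can therefore be polynomially shorter than $T$, and they need not be repeated as the batches grow. This is why $H$ and $\log\log T$ are added in the next result, rather than multiplied.

**Theorem 3.** *The following hold for every prior on linear MDPs.*

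*(a) There is a fixed schedule of at most $12H+4+\lceil\log_2\log_2T\rceil$ batches, depending only on $H$ and $T$, for which*
$$\mathrm{BR}(T)\le Cd\sqrt{H^3T}\log T+\Gamma^CT^{0.49}.$$
*The same bound holds for every schedule that reveals each trajectory at least as early.*

*(b) Under the sequential schedule, $\mathrm{BR}(T)\le Cd\sqrt{H^3T}\log T+\Gamma^CT^{4/9}$.*

For large $T$, there are priors under which every algorithm has regret $\Omega(d\sqrt{H^3T})$, even with immediate feedback [26]. The leading term is thus optimal up to $\log T$.

We turn to the number of batches. The known lower bound for general algorithms is $\Omega(H/\log_dT+\log\log T)$ [18, 25], and its first term decays as $T$ grows. For Thompson sampling there is no such decay.

**Theorem 4.** *For all $H$ and $T$, there is a prior on linear MDPs with $d=4$ such that Thompson sampling with the exact planner and at most $H/18$ batches has $\mathrm{BR}(T)\ge T^{3/4}/8$. The batch sizes may be chosen adaptively.*

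For any fixed schedule of $M$ batches, a two-point prior on two-armed bandits forces regret $cT^{1/(2-2^{1-M})}$ [17, 5]. Combine this with Theorems 3 and 4. When $T$ exceeds a suitable polynomial in $H$, the number of fixed batches that Thompson sampling needs for regret $\mathrm{poly}(\Gamma)\sqrt T$ under all priors is
$$\Theta(H+\log\log T).$$

These guarantees assume exact sampling from the correct posterior. They do not replace the frequentist, gap-dependent bounds of [11]. The polynomial $\Gamma^C$ is large, and we have not optimized it.

## 5 Technical Analysis

### 5.1 Proof of Theorem 1

We first show that every episode $t$ after a completed batch of size $n$ satisfies
$$\mathrm{reg}_t\le C\sqrt{D/n}.\tag{2}$$
Let $a_1,\dots,a_n$ and $y_1,\dots,y_n$ be the actions and rewards of that batch, and let $a^*$ be the optimal action. Define
$$G=I/d+\sum_i\phi(a_i)\phi(a_i)^\top,\qquad w(a)=\min\{1,\|\phi(a)\|_{G^{-1}}\}.$$

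Given the earlier batches, $a_1,\dots,a_n,a^*$ are i.i.d. Put $G_+=G+\phi(a^*)\phi(a^*)^\top$. The values of $\|\phi(a)\|^2_{G_+^{-1}}$ at these $n+1$ actions have equal means and sum to at most $d$. The Sherman–Morrison formula gives $\|\phi(a^*)\|^2_{G_+^{-1}}=\psi(\|\phi(a^*)\|^2_{G^{-1}})\ge w(a^*)^2/2$. Hence
$$\mathbb E\,w(a^*)^2\le 2d/(n+1).$$
In this sense, a batch of posterior samples is already a good design for the optimal action.

Let $r$ be the true mean reward, and let $\hat r(a)$ be $\phi(a)^\top G^{-1}\sum_i\phi(a_i)y_i$ clipped to $[0,1]$. Condition on $\theta^*$ and the actions. Before clipping, the bias at $a$ is at most $\|\phi(a)\|_{G^{-1}}$, and the noise is sub-Gaussian with variance proxy $\|\phi(a)\|^2_{G^{-1}}/4$. Thus $|\hat r(a)-r(a)|\le Zw(a)$ for all $a$, where $\mathbb EZ^2\le C\log(2K)$. Applying (1) to $\hat r$ and to $w^2$ gives
$$\mathrm{reg}_t=\mathbb E[r(a^*)-\hat r(a^*)]+\mathbb E[\hat r(\pi_t)-r(\pi_t)]\le2\sqrt{\mathbb EZ^2\;\mathbb E\,w(a^*)^2}.$$
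This proves (2).

Now let $x=(T/D)^{1/(2^M-1)}$. For $0\le i<M$, give batch $M-i$ the size $\lceil T4^{-i}x^{1-2^i}\rceil$, and stop at time $T$. The first batch costs at most $1+\sqrt{DTx}$. By (2), each later batch $M-i$ costs at most $1+C2^{-i}\sqrt{DTx}$. Summing proves the bound. For $M=\lceil\log_2\log_2T\rceil$ we have $x\le4$. ∎

### 5.2 Proof of Theorem 3

(a) Let $m_i=\lceil T^{0.98(1-2^{-i})}\rceil$. For $i=1,2,3,4$ in turn, run a stage of $3H+1$ batches of size $m_i$. The first stage costs at most $H(3H+1)m_1$. By Theorem 2, stage $i\ge2$ costs at most $\Gamma^Cm_i/\sqrt{m_{i-1}}$. The four stages together cost at most $\Gamma^CT^{0.49}$.

Let $i_0=\lceil\log_2\log_2T\rceil$ and $n_i=\max\{m_4,\lceil T4^{-i}2^{1-2^i}\rceil\}$. Then $n_{i_0}=m_4$ and $n_0=T$. Continue with batches of sizes $n_{i_0-1},\dots,n_0$, stopping at time $T$.

For an episode in the batch of size $n_i$, apply Theorem 2 to the first $3H$ batches of stage four and the batch just completed. Its regret is at most
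$$Cd\sqrt{H^3/n_{i+1}}\,\log T+\Gamma^Cm_4^{-5/9}.$$
We have $n_i/\sqrt{n_{i+1}}\le\sqrt{m_4}+1+2^{1-i}\sqrt{2T}$. Both $\sqrt{m_4}$ and $Tm_4^{-5/9}$ are at most $CT^{0.49}$. Summing over $i$ proves the bound. These batches remain rounds of feedback when trajectories are revealed earlier, which gives the last claim.

(b) For $t>12H$, apply Theorem 2 with $m=\lfloor(t-1)/(6H)\rfloor$ and $n=\lfloor(t-1)/2\rfloor$, and sum over $t$. ∎

### 5.3 Proof of Theorem 4

Let $N=\lceil T^{1/8}\rceil$ and $\varepsilon=2/(HN^2)$. The states are $N$ equally spaced angles and an absorbing state $\bot$. A model is a sequence of such angles $\omega_1,\dots,\omega_{H+1}$. Here $\omega_1=0$ is the initial state, and the others are independent and uniform under the prior.

Rewards and transitions are deterministic. At angle $s$ and step $h$, there are two actions.

- *Go* has feature $(1,\cos s,\sin s,0)/\sqrt2$. It pays $(1+\cos(s-\omega_h))/2$ and leads to $\omega_{h+1}$.
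- *Stop* has feature $(0,0,0,1)$. It pays $1-\varepsilon$ and leads to $\bot$. At $\bot$, both actions have this feature and behavior.

This is a linear MDP with $\|\rho_h\|\le\sqrt2$ and $\|\mu_h(V)\|\le\sqrt3\|V\|_\infty$.

Compared with a reward of one per step, going from an angle other than $\omega_h$ loses at least $\sin^2(\pi/N)\ge4/N^2$. Stopping loses $(H-h+1)\varepsilon\le2/N^2$. So the exact planner goes only at the angle specified by its model.

Suppose that the completed batches have revealed exactly $\omega_1,\dots,\omega_f$. The remaining angles are still independent and uniform under the posterior. An episode passes step $f+9$ only if its sample matches nine of them, which has probability $N^{-9}$. With probability at least $1-TN^{-9}\ge1/2$, this never happens. Each batch then increases $f$ by at most nine, so every episode stops by step $1+H/2$. Every episode therefore loses at least $\varepsilon H/2=N^{-2}\ge T^{-1/4}/4$. ∎

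# Appendix

## A Outline

The argument of Section 5.1 fails for $H>1$. The policy $\pi^*$ is correlated with the dynamics, so its trajectory is not exchangeable with those of the sampled policies. We repair this one step $h$ at a time, using three rounds for each step.

1. The first round covers what $\pi^*$ visits at step $h$, except for a region of probability about $m^{-1/2}$ (Lemma 7).
2. The second estimates probabilities inside that region to accuracy $m^{-5/9}$ (Lemma 8).
3. With this accuracy, the third leaves only probability $m^{-5/9}$ uncovered (Lemma 7 again).

Section D uses the last round to obtain the leading term. All the constructions belong to the analysis, and the algorithm computes none of them.

Stepwise exploration, truncation of poorly explored regions and policy discretization come from work on designed algorithms [25, 18, 24]. We also borrow doubly robust estimation [9], matrix geometric resampling [15], the splitting of a value function into a fixed part and a small remainder [2], and variance-weighted regression [26].

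We write $a\lesssim b$ for $a\le\Gamma^Cb$, and set $\delta=T^{-3}$. We may assume that $m$ exceeds a large absolute power of $\Gamma$, since otherwise Theorem 2 follows from $\mathrm{reg}_{t_0}\le H$.

## B Technical Tools

### B.1 Elliptical Potential

Let $\Lambda_1\succ0$ and $\Lambda_{t+1}=\Lambda_t+X_t$, where $0\preceq X_t\preceq\Lambda_1$ and $\operatorname{tr}(\Lambda_t^{-1}X_t)\le1$. Since $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$,
$$\sum_{t\le n}\operatorname{tr}(\Lambda_t^{-1}X_t)\le2\log\frac{\det\Lambda_{n+1}}{\det\Lambda_1}\le2d\log(1+n).\tag{3}$$

### B.2 Martingale Inequalities

Let $x_t\in\mathbb R^d$ be predictable with $\|x_t\|\le1$. Let $\varepsilon_t\in[-1,1]$ be martingale differences with conditional variances $v_t$, and put $S=\sum_{t\le n}\varepsilon_tx_t$. For fixed $\lambda>0$, each of the following holds with probability at least $1-\delta'$ ([1, Theorem 1] and [3, Theorem 1]):
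$$\|S\|^2_{(I+\sum x_tx_t^\top)^{-1}}\le d\log(1+n)+2\log(1/\delta'),\tag{4}$$
$$\|S\|_{(\lambda I+\sum v_tx_tx_t^\top)^{-1}}\le\frac{\sqrt\lambda}2+\frac2{\sqrt\lambda}\log\frac{2^d(1+n/\lambda)^{d/2}}{\delta'}.\tag{5}$$
We also use Freedman's inequality [4]. A sum of martingale differences bounded by $a$, with total conditional variance at most $a^2$, has absolute value at most $Ca\log(2/\delta')$ with probability at least $1-\delta'$.

### B.3 Lewis Position

Let $p$ be a distribution on finitely many vectors $u_\pi$, whose support spans a space of dimension $r\ge1$. By [14], there is a linear isomorphism $A$ from that space to $\mathbb R^r$ such that, writing $Au_\pi=\ell_\pi\xi_\pi$ with $\ell_\pi\ge0$ and $\|\xi_\pi\|=1$,
$$\sum_\pi p(\pi)\ell_\pi\xi_\pi\xi_\pi^\top=I.\tag{6}$$
Taking the trace gives $p(\ell)=r$.

## C Results Related to Theorem 2

### C.1 Weights and Confidence Sets

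Shorten each of the first $3H$ rounds to exactly $m$ episodes. Let $\mathcal F_j$ be the agent's information when round $j+1$ begins, and let $\mathcal F_{3H+1}=\mathcal G_{t_0}$. Let $G_{j,h}=I+\sum_t\phi(z_{t,h})\phi(z_{t,h})^\top$, summed over the first $j$ rounds. Define the following functions of $z$:
$$b_h=\psi\big(m^{1/2}\|\phi\|^2_{G_{3h-2,h}^{-1}}\big),\qquad b_h'=\psi\big(m^{4/9}\|\phi\|^2_{G_{3h,h}^{-1}}\big),\qquad\kappa_h=1-b_hb_h'.$$
One may read $\kappa_h$ as a survival probability that is small at poorly explored pairs. Holding these functions fixed, put
$$J_h^{\theta,\pi}(f)=\mathbb E^{\theta,\pi}\big[\kappa_1(z_1)\cdots\kappa_{h-1}(z_{h-1})f(z_h)\big],$$
where the expectation is over a fresh episode of $\pi$ in model $\theta$.

We need three classes of test functions.

- $\mathcal C$ consists of the functions $f_1(\phi)/f_2(\phi)$ with values in $[-1,1]$. Here $f_1,f_2$ are polynomials of degree at most four, with coefficients bounded by $T^{10}$, and $f_2(\phi(z))\ge1$ for all $z$.
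- $\mathcal V$ consists of the functions $s\mapsto f(s,\pi_h(s))+\max_a\phi(s,a)^\top w$ with values in $[-1,1]$. Here $f\in\mathcal C$, $\|w\|\le T$, and $\pi_h$ is a decision rule of some policy in $\Pi$.
- A *chain of length $l$* is a function $g(s)=x^\top\prod_{i=1}^l\big(A_i+V_i(s)A_i'\big)x'$ with $V_i\in\mathcal V$. The vectors $x,x'\in\mathbb R^d$, the matrices $A_i,A_i'$, and every factor at every state must have norm at most one.

The weight $\kappa_h$ has a quadratic numerator and a quartic denominator. Hence its product with a quadratic in $\phi$ with coefficients at most $T^5$ lies in $\mathcal C$, provided that the product is bounded by one.

We say that $g$ has *length at most $l$* if it is a mixture of chains with mean length at most $l$. Members of $\mathcal V$ have length one. Lengths add under multiplication, since the outer product joining two chains can be absorbed into a factor.

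**Lemma 5.** *There is a number $\beta$ with $\sqrt d\le\beta\lesssim1$ such that, with probability at least $1-\delta$, the model $\theta=\theta^*$ satisfies*
$$\Big\|\sum_t\phi(z_{t,h})\big(g(s_{t,h+1})-P_h^\theta g(z_{t,h})\big)\Big\|_{G_{3h,h}^{-1}}\le\beta\sqrt l,\qquad\Big\|\sum_t\phi(z_{t,h})\big(y_{t,h}-r_h^\theta(z_{t,h})\big)\Big\|_{G_{3h,h}^{-1}}\le\beta\tag{7}$$
*for all $h$, all $l$ and all chains $g$ of length $l$. The sums run over the first $3h$ rounds.*

*Proof.* For any real numbers $c_t$, we have $\|\sum_t\phi(z_{t,h})c_t\|^2_{G_{3h,h}^{-1}}\le\sum_tc_t^2$. This settles the case $l>T$. It also shows that moving $g$ by $1/T$ in the supremum norm changes the left side by at most two.

Discretizing coefficients and enumerating decision rules gives a $T^{-3}$-net of $\mathcal V$ whose logarithmic size is $\lesssim1$. Moving all ingredients of a chain by $\varepsilon$ moves the chain by at most $(3l+2)\varepsilon$. Thus chains of length $l\le T$ have a $1/T$-net of logarithmic size $\lesssim l$. Apply (4) conditionally on $\theta^*$, and take a union bound. ∎

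We now identify a model with its parameters $(\rho,\mu)$. Let $\Theta_j$ be the set of models that satisfy two kinds of constraints:

- the inequalities (7), for all $h$ with $3h\le j$;
- the inequalities (13) that the proof of Proposition 9 obtains from rounds $1,\dots,j$.

These sets are compact, decreasing in $j$, and $\mathcal F_j$-measurable. Fewer than $H^2$ applications of Lemma 8 are involved, so
$$\mathbb P(\theta^*\notin\Theta_j)\le(1+H^2)\delta\le T^{-2}.$$
Elements of $\Theta_j$ are always selected measurably. If $\Theta_j$ is empty, all quantities built from it are set to zero. A superscript $0$ refers to a selected model $\theta^0$.

Let $\theta,\theta'\in\Theta_{3h}$, and let $g$ have length at most $l$. Subtract their inequalities (7), and use the normalization and Jensen's inequality. This gives
$$\|\rho_h^\theta-\rho_h^{\theta'}\|_{G_{3h,h}}\le4\beta,\qquad\|(\mu_h^\theta-\mu_h^{\theta'})(g)\|_{G_{3h,h}}\le4\beta\sqrt l.\tag{8}$$
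In particular, $|(P_h^\theta-P_h^{\theta'})g|\le\sqrt l\,W_h$, where $W_h=4\beta\|\phi\|_{G_{3h,h}^{-1}}$. Since $\kappa_h=(1-b_h)+b_h(1-b_h')$ and $(1-\psi(x))\sqrt x\le\sqrt{\psi(x)}$,
$$\kappa_hW_h\le4\beta\Big(m^{-1/4}\sqrt{b_h}+m^{-2/9}\sqrt{b_hb_h'}\Big)\le\eta:=8\beta m^{-2/9}.\tag{9}$$

Finally, define
$$\bar J_h^\pi(f)=\max_{\theta\in\Theta_{3h}}J_h^{\theta,\pi}(f),\qquad\epsilon_h(\pi)=\sum_{k\le h}\bar J_k^\pi(\kappa_kW_k),\qquad\zeta(\pi)=\sum_{k\le H}\bar J_k^\pi(b_kb_k').$$

### C.2 Comparison Lemma

**Lemma 6.** *If $\theta,\theta^0\in\Theta_{3h-3}$, $\pi\in\Pi$ and $f\in\mathcal C$, then $|J_h^{\theta,\pi}(f)-J_h^{0,\pi}(f)|\le\epsilon_{h-1}(\pi)$.*

*Proof.* Put $V_h^f(s)=f(s,\pi_h(s))$, and $V_k^f(s)=(\kappa_kP_k^0V_{k+1}^f)(s,\pi_k(s))$ for $k<h$. These functions lie in $\mathcal V$. Telescoping gives
$$J_h^{\theta,\pi}(f)-J_h^{0,\pi}(f)=\sum_{k<h}J_k^{\theta,\pi}\big(\kappa_k(P_k^\theta-P_k^0)V_{k+1}^f\big).\tag{10}$$
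Apply (8) to each term. ∎

We will use the following consequence. Fix $k$ and $\theta,\theta^0\in\Theta_{3k}$, and let $u_\pi=J_k^{0,\pi}(\kappa_k\phi)\in\mathbb R^d$. If $\|w\|\le T$ and $\kappa_k|\phi^\top w|\le a\eta$ for some $a\ge1$, then $\kappa_k\phi^\top w/(a\eta)\in\mathcal C$. Therefore
$$\big|J_k^{\theta,\pi}(\kappa_k\phi^\top w)-u_\pi^\top w\big|\le a\eta\,\epsilon_k(\pi).\tag{11}$$

### C.3 Coverage from One Round

**Lemma 7.** *Let $(j,U,\gamma)$ be either $(3h-3,\,1,\,m^{-1/2})$ or $(3h-1,\,b_h,\,m^{-5/9})$. Let $D:\Pi\to[0,1]$ be $\mathcal F_j$-measurable. Suppose that*
$$|J_h^{\theta,\pi}(f)-J_h^{\theta',\pi}(f)|\le D(\pi)$$
*for all $\theta,\theta'\in\Theta_j$, $\pi\in\Pi$ and $f\in\mathcal C$ with $0\le f\le U$. Then*
$$\mathbb E\max_{\theta\in\Theta_j}J_h^{\theta,\pi^*}\Big(U\,\psi\big(m\gamma\|\phi\|^2_{G_{j+1,h}^{-1}}\big)\Big)\lesssim\gamma+\mathbb ED(\pi^*).$$

*Proof.* During the round, the agent may not know the Gram matrix, so (1) cannot be applied to it. We construct a known substitute.

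Number the episodes of round $j+1$ by $t=1,\dots,m$, and select $\theta^0\in\Theta_j$. Starting from $\Lambda_1=I/(m\gamma)$, define
$$\nu_t(f)=\sum_\pi p_t(\pi)J_h^{0,\pi}(Uf),\qquad a_t=\frac1{m(\gamma+4p_t(D))},$$
$$F_t=\frac{\phi\phi^\top}{1+\|\phi\|^2_{\Lambda_t^{-1}}},\qquad\Lambda_{t+1}=\Lambda_t+a_t\nu_t(F_t).$$
These objects are $\mathcal G_t$-measurable, and $0\preceq F_t\preceq\Lambda_t$.

*The substitute covers $\pi^*$.* Let $f_t=\operatorname{tr}(\Lambda_t^{-1}F_t)=\psi(\|\phi\|^2_{\Lambda_t^{-1}})$, which decreases in $t$. By (1) and (3),
$$\mathbb EJ_h^{0,\pi^*}(Uf_{m+1})\le\frac1m\sum_t\mathbb E\,\nu_t(f_t)\le2d\log(1+m)\,\mathbb E\big[\gamma+4\max_tp_t(D)\big].$$
The process $p_t(D)$ is a martingale in $[0,1]$. Integrating Doob's maximal inequality gives $\mathbb E\max_tp_t(D)\le\gamma+\log(1/\gamma)\,\mathbb ED(\pi^*)$. Applying the hypothesis to $Uf_{m+1}$, we obtain
$$\mathbb E\max_{\theta\in\Theta_j}J_h^{\theta,\pi^*}(Uf_{m+1})\lesssim\gamma+\mathbb ED(\pi^*).\tag{12}$$

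*The Gram matrix dominates the substitute.* Suppose that $\theta^*\in\Theta_j$, and let $\mathbb E_t$ condition on $\theta^*$ and the full history before episode $t$. For a unit vector $v$, put $w_t=v^\top\Lambda_tv$ and $X_t=a_tv^\top F_t(z_{t,h})v$. The hypothesis, applied to $Uv^\top F_tv/w_t$, gives
$$\mathbb E_tX_t\ge w_{t+1}-w_t-a_tp_t(D)w_t.$$
Since $a_tp_t(D)\le1/(4m)$, it follows that $\sum_t\mathbb E_tX_t\ge\frac34w_{m+1}-w_1$.

Let $Z_t=(\frac12\mathbb E_tX_t-X_t)/w_t$. We have $m\gamma X_t/w_t\in[0,1]$, and $e^{-x}\le1-x/2$ on $[0,1]$. Thus $\mathbb E_te^{m\gamma Z_t}\le1$. For each $i$, the inequality $\sum_{t=i}^mZ_t\le1/8$ therefore fails with probability at most $e^{-m\gamma/8}$. As $m\gamma\ge m^{4/9}$, with probability at least $1-\delta$ it holds for all $i$ and all $v$ in a $1/(16T)$-net of the sphere.

The sequence $w_t$ is nondecreasing, so summation by parts gives $\sum_tw_tZ_t\le w_{m+1}/8$. Hence $\sum_tX_t\ge w_{m+1}/4-w_1/2$. For $v$ in the net,
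$$v^\top G_{j+1,h}v\ge1+m\gamma\sum_tX_t\ge\tfrac14m\gamma\,v^\top\Lambda_{m+1}v+\tfrac12.$$
Both $G_{j+1,h}$ and $m\gamma\Lambda_{m+1}$ have norm at most $2T$, so the term $1/2$ absorbs the discretization error. We conclude that $G_{j+1,h}\succeq m\gamma\Lambda_{m+1}/4$.

On this event, $\psi(m\gamma\|\phi\|^2_{G_{j+1,h}^{-1}})\le4f_{m+1}$. The exceptional events contribute at most $2T^{-2}$, and (12) completes the proof. ∎

### C.4 Estimation Error Bound for Rare Events

The next lemma is the source of the exponent $5/9$. Each policy has its own test function, which is small on that policy's trajectories. It may be large on the trajectories of other policies, so a direct variance bound gives no gain.

Fix $k$, an index $j$ with $3k\le j\le3H$, and an $\mathcal F_j$-measurable $\theta^0\in\Theta_j$. Write
$$\Delta_k^{\theta,\pi}(V)=J_k^{\theta,\pi}\big(\kappa_k(P_k^\theta-P_k^0)V\big).$$

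**Lemma 8.** *For $\pi\in\Pi$, let $R^\pi\in\mathcal V$ be nonnegative and $\mathcal F_j$-measurable, and let $q(\pi)=J_k^{0,\pi}(\kappa_kP_k^0R^\pi)$. Suppose that $\mathbb E[q(\pi^*)+\epsilon_k(\pi^*)]\le Bm^{-1/2}$ for a number $B\ge1$.*

*Then there are $\mathcal F_{j+1}$-measurable estimates $\hat\Delta_k^\pi(V)$ and bounds $e_k(\pi)$, with $\mathbb Ee_k(\pi^*)\lesssim Bm^{-5/9}$, that have the following property. Except with probability $\delta$, either $\theta^*\notin\Theta_j$, or $\theta=\theta^*$ satisfies*
$$|\Delta_k^{\theta,\pi}(V)-\hat\Delta_k^\pi(V)|\le e_k(\pi)\quad\text{for all }\pi\in\Pi\text{ and }V\in\mathcal V\text{ with }0\le V\le R^\pi.\tag{13}$$

*Proof.* Put $\tau=m^{-1/9}$, $l=3d/\tau$ and $\epsilon=\epsilon_k$. Steps 1 to 4 concern one episode, played with a policy $\pi'\sim p$ in a model $\theta\in\Theta_j$. The target policy $\pi$ lies in the support of $p$, and $V$ is as in (13).

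*Step 1: a representation that varies with the state.* Apply (6) to the vectors $u_\pi=J_k^{0,\pi}(\kappa_k\phi)$. If they all vanish, take every $\ell_\pi$ and the statistic below to be zero; the conclusions of Step 4 then follow from (11). Otherwise, define
$$\Sigma(s)=\sum_\pi p(\pi)\ell_\pi R^\pi(s)\xi_\pi\xi_\pi^\top,\qquad N(s)=\tau(\Sigma(s)+\tau I)^{-1},$$
$$g_{\pi,V}^{\pi'}(s)=\tfrac12\big(R^{\pi'}(s)+\tau\big)\,\xi_{\pi'}^\top N(s)\xi_\pi\,V(s).$$
By (6), $\mathbb E_{\pi'\sim p}[\ell_{\pi'}\xi_{\pi'}g_{\pi,V}^{\pi'}(s)]=\frac\tau2\xi_\pi V(s)$. Multiplying by $2\ell_\pi A^{-1}/\tau$ gives
$$u_\pi V(s)=\frac{2\ell_\pi}\tau\,\mathbb E_{\pi'\sim p}\big[u_{\pi'}g_{\pi,V}^{\pi'}(s)\big]\quad\text{for every }s.\tag{14}$$

We claim that $g_{\pi,V}^{\pi'}$ has length at most $l$. Indeed,
$$N(s)=\sum_{i\ge0}\frac\tau{r+\tau}\Big(\frac r{r+\tau}\Big)^i\big(I-\Sigma(s)/r\big)^i.$$
Moreover, $I-\Sigma(s)/r$ is the mean of the contraction $I-R^\pi(s)\xi_\pi\xi_\pi^\top$ under the distribution $p(\pi)\ell_\pi/r$. So $N(s)$ is the mean of a product of independent factors of this form, whose number is geometric with mean $r/\tau$. The two scalar factors in $g$ add two to the length, which proves the claim.

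*Step 2: the statistic and its bias.* With $g=g_{\pi,V}^{\pi'}$, let
$$Y^{\pi,V}=\frac{2\ell_\pi}\tau\,\kappa_1(z_1)\cdots\kappa_k(z_k)\,\big(g(s_{k+1})-P_k^0g(z_k)\big).$$
It satisfies $|Y^{\pi,V}|\le4\ell_\pi/\tau$, and its mean is $\frac{2\ell_\pi}\tau\mathbb E_{\pi'}\Delta_k^{\theta,\pi'}(g)$.

Write $\tilde\mu=\mu_k^\theta-\mu_k^0$. By (8), (9) and (11),
$$|\Delta_k^{\theta,\pi}(V)-u_\pi^\top\tilde\mu(V)|\le\eta\,\epsilon(\pi),\qquad|\Delta_k^{\theta,\pi'}(g)-u_{\pi'}^\top\tilde\mu(g)|\le\sqrt l\,\eta\,\epsilon(\pi').$$
Summing (14) against $\tilde\mu(s)$ gives $u_\pi^\top\tilde\mu(V)=\frac{2\ell_\pi}\tau\mathbb E_{\pi'}[u_{\pi'}^\top\tilde\mu(g)]$. As an estimate of $\Delta_k^{\theta,\pi}(V)$, the statistic therefore has bias at most
$$\eta\,\epsilon(\pi)+2\ell_\pi\tau^{-1}\sqrt l\,\eta\,p(\epsilon).$$

*Step 3: the second moment.* Let $\bar g=g_{\pi,R^\pi}^{\pi'}$. Then $g^2\le\bar g^2$, and $\bar g^2$ has length at most $2l$. The second moment of $Y^{\pi,V}$ is at most
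$$(2\ell_\pi/\tau)^2\cdot2\,\mathbb E_{\pi'}J_k^{\theta,\pi'}\big(\kappa_k(P_k^\theta+P_k^0)\bar g^2\big).$$
Replace $P_k^\theta$ by $P_k^0$ using (8), and then $J_k^\theta$ by $J_k^0$ using Lemma 6. The resulting bound is $(2\ell_\pi\sigma_\pi/\tau)^2$, where
$$\sigma_\pi^2=4\,\mathbb E_{\pi'}J_k^{0,\pi'}(\kappa_kP_k^0\bar g^2)+7\sqrt l\,p(\epsilon).$$
This bound does not depend on $\theta$.

Since $(R^\pi)^2\le R^\pi$ and $\|N\Sigma N\|\le\tau/4$, at every state we have
$$\sum_\pi p(\pi)\ell_\pi\bar g^2\le\tfrac14(R^{\pi'}+\tau)^2\,\xi_{\pi'}^\top N\Sigma N\xi_{\pi'}\le\tfrac\tau8(R^{\pi'}+\tau^2).$$
The right side involves only the test function of the policy actually played. Consequently,
$$p(\ell\sigma^2)\le\tau p(q)+\tau^3+7d\sqrt l\,p(\epsilon).\tag{15}$$

*Step 4: collecting the bounds.* Put
$$a_p(\pi)=\frac1m+\eta\,\epsilon(\pi)+\frac{2\ell_\pi}\tau\Big(\sqrt l\,\eta\,p(\epsilon)+\frac{\sigma_\pi}{\sqrt m}+\frac2m\Big),$$
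and set $a_p=\infty$ outside the support of $p$. The statistic has bias at most $a_p(\pi)$, second moment at most $m\,a_p(\pi)^2$, and absolute value at most $m\,a_p(\pi)$.

Take $p=p_t$ for an episode $t$ of round $j+1$. By (1), $\mathbb Ep_t(q+\epsilon)\le Bm^{-1/2}$. The inequality $p(\ell\sigma)^2\le d\,p(\ell\sigma^2)$ and (15) then give $\mathbb Ep_t(\ell\sigma)\lesssim Bm^{-1/6}$. Using (1) once more,
$$\mathbb E\,a_{p_t}(\pi^*)\lesssim B\big(\tau^{-3/2}m^{-2/9-1/2}+\tau^{-1}m^{-1/6-1/2}+\tau^{-1}m^{-1}\big)\lesssim Bm^{-5/9}.\tag{16}$$

*Step 5: averaging over the round.* Use the first $m$ episodes of round $j+1$, and write $Y_t^{\pi,V}$ for their statistics. Let $\alpha(\pi)$ be $\frac2m\sum_ta_{p_t}(\pi)$, rounded up to an integer power of two.

If $\alpha(\pi)>1$, use the estimate zero, whose error is at most one. Otherwise, average $Y_t^{\pi,V}$ over the episodes with $a_{p_t}(\pi)\le\alpha(\pi)$. There are at least $m/2$ of these. Do this for $V$ in an $\mathcal F_j$-measurable $1/T$-net of $\{V\in\mathcal V:0\le V\le R^\pi\}$. For any other $V$, use a nearest point of the net, at a cost of at most $2/T\le\alpha(\pi)$.

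Suppose that $\theta^*\in\Theta_j$. For fixed $\pi$, $V$ and $\alpha$, the martingale
$$\sum_t\mathbf 1\{a_{p_t}(\pi)\le\alpha\}\big(Y_t^{\pi,V}-\mathbb E_tY_t^{\pi,V}\big)$$
has increments at most $2m\alpha$ and total conditional variance at most $m^2\alpha^2$. Apply Freedman's inequality, with a union bound over $\Pi$, the nets, and the powers of two in $[1/m,1]$. Since $\log|\Pi|\le HL$, all these martingales are $\lesssim m\alpha$ in absolute value with probability at least $1-\delta$.

Thus (13) holds with $e_k(\pi)=\Gamma^C\min\{\alpha(\pi),1\}$. The bound on $\mathbb Ee_k(\pi^*)$ follows from (16). ∎

### C.5 Induction over the Steps

**Proposition 9.** *We have $\mathbb E\,\epsilon_H(\pi^*)^2\lesssim1/m$ and $\mathbb E\,\zeta(\pi^*)\lesssim m^{-5/9}$.*

*Proof.* Suppose that $\mathbb E\,\epsilon_{h-1}(\pi^*)^2\le B^2/m$, for a number $B\ge1$ to be chosen. This holds for $h=1$, since $\epsilon_0=0$. The implied constants below depend on neither $h$ nor $B$.

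*Round $3h-2$.* By Lemma 6, Lemma 7 applies with $U=1$ and $D=\min\{1,\epsilon_{h-1}\}$. It gives
$$\mathbb E\max_{\theta\in\Theta_{3h-3}}J_h^{\theta,\pi^*}(b_h)\lesssim Bm^{-1/2}.\tag{17}$$

*Round $3h-1$.* Select $\theta^0\in\Theta_{3h-2}$. For each $k<h$, apply Lemma 8 with $R^\pi=V_{k+1}^{b_h}$, in the notation of (10). Here $q(\pi)=J_h^{0,\pi}(b_h)$, which is controlled by (17). Hence $\mathbb Ee_k(\pi^*)\lesssim Bm^{-5/9}$. We include the resulting inequalities (13) among the constraints defining $\Theta_{3h-1}$.

*Round $3h$.* If $f\in\mathcal C$ and $0\le f\le b_h$, then $0\le V_{k+1}^f\le V_{k+1}^{b_h}$. By (10) and (13), Lemma 7 applies with $U=b_h$ and $D=\min\{1,2\sum_{k<h}e_k\}$. It gives
$$\mathbb E\,\bar J_h^{\pi^*}(b_hb_h')\lesssim Bm^{-5/9}.\tag{18}$$

The bounds (17) and (18) are now available for all steps up to $h$. By (9) and the Cauchy–Schwarz inequality,
$$\mathbb E\,\epsilon_h(\pi^*)^2\le32\beta^2H\sum_{k\le h}\mathbb E\Big[m^{-1/2}\bar J_k^{\pi^*}(b_k)+m^{-4/9}\bar J_k^{\pi^*}(b_kb_k')\Big]\le\frac{\Gamma^{C_1}B}m,$$
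where $C_1$ is absolute. The right side is linear in $B$, while the hypothesis allows $B^2$. Choosing $B=\Gamma^{C_1}$ therefore closes the induction, with no growth in $h$. Summing (18) gives the second claim. ∎

## D Proof of Theorem 2

### D.1 From Estimation to Regret

Let $\hat v$ and $e$ be $\mathcal G_t$-measurable. Suppose that $|v^{\theta^*}(\pi)-\hat v(\pi)|\le e(\pi)$ for all $\pi\in\Pi$, except with probability $2T^{-2}$. We may clip $\hat v$ to $[0,H]$. By (1), $\mathbb E\hat v(\pi^*)=\mathbb E\hat v(\pi_t)$ and $\mathbb Ee(\pi^*)=\mathbb Ee(\pi_t)$. Accounting for the planner's error and the exceptional event, we get
$$\mathrm{reg}_t\le2\,\mathbb Ee(\pi^*)+2/T.\tag{19}$$

Write $\epsilon=\epsilon_H$, and let $\theta,\theta^0\in\Theta_{3H}$. Denote the value functions of $\pi$ in $\theta^0$ by $V_k^{0,\pi}$, and put
$$f_k=r_k^\theta-r_k^0+(P_k^\theta-P_k^0)V_{k+1}^{0,\pi}.$$
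Telescoping gives $v^\theta(\pi)-v^0(\pi)=\sum_k\mathbb E^{\theta,\pi}f_k(z_k)$. We have $|f_k|\le H$ and $\mathbb E^{\theta,\pi}[1-\kappa_1\cdots\kappa_k]\le\zeta(\pi)$. Hence
$$\Big|v^\theta(\pi)-v^0(\pi)-\sum_kJ_k^{\theta,\pi}(\kappa_kf_k)\Big|\le H^2\zeta(\pi).\tag{20}$$

By (8), $|f_k|\le2HW_k$. So (19) applies with $\hat v=v^0$ and $e=2H\epsilon+H^2\zeta$. By Proposition 9, the first episode of the last round has regret $\lesssim m^{-1/2}$.

### D.2 Choice of the Reference Model

Let $p$ be the law of $\pi^*$ given $\mathcal F_{3H}$. Choose $\theta^0\in\Theta_{3H}$ to minimize $v_*^\theta-p(v^\theta)$. Comparing it with $\theta^*$ and using the bound just obtained gives
$$\mathbb E\big[v_*^0-v^0(\pi^*)\big]\lesssim m^{-1/2}.\tag{21}$$

Let $V_k$ and $Q_k$ be the optimal value and action-value functions of $\theta^0$. Define
$$R_k^\pi=\frac{V_{k+1}-V_{k+1}^{0,\pi}}H\in\mathcal V,\qquad w_k=\rho_k^{\theta^*}-\rho_k^0+(\mu_k^{\theta^*}-\mu_k^0)(V_{k+1}).$$
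For $\theta=\theta^*$, each summand in (20) splits as
$$J_k^{\theta^*,\pi}(\kappa_kf_k)=J_k^{\theta^*,\pi}(\kappa_k\phi^\top w_k)-H\Delta_k^{\theta^*,\pi}(R_k^\pi).\tag{22}$$

We have $R_k^\pi\ge0$. Following $\pi$ for $k$ steps and then acting optimally earns at most $v_*^0$ in $\theta^0$. Thus $H\,\mathbb E^{0,\pi}R_k^\pi(s_{k+1})\le v_*^0-v^0(\pi)$. By (21) and Proposition 9, Lemma 8 applies to the last round with $B\lesssim1$. It estimates the second term of (22), with an error bound whose mean at $\pi^*$ is $\lesssim m^{-5/9}$.

### D.3 The Leading Term

Fix $k$, and work on the event $\theta^*\in\Theta_{3H}$. By (8), $\|w_k\|_{G_{3k,k}}\le8\beta H$. Hence (11) gives
$$\big|J_k^{\theta^*,\pi}(\kappa_k\phi^\top w_k)-u_\pi^\top w_k\big|\le2H\eta\,\epsilon(\pi).\tag{23}$$
It remains to estimate $u_\pi^\top w_k$, which is a regression problem with the known features $u_\pi$.

Number the episodes of the last round by $t=1,\dots,n$. Let
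$$Y_t=\kappa_1(z_{t,1})\cdots\kappa_k(z_{t,k})\,\big(y_{t,k}+V_{k+1}(s_{t,k+1})-Q_k(z_{t,k})\big).$$
Then $|Y_t|\le H$. Given the past, $\theta^*$ and $\pi_t$, its mean is $J_k^{\theta^*,\pi_t}(\kappa_k\phi^\top w_k)$.

*The variance.* Let $\mathbb V_k=P_k^0V_{k+1}^2-(P_k^0V_{k+1})^2$. Apply (8) to $V_{k+1}/H$ and its square. It shows that, under $P_k^{\theta^*}(\cdot\mid z)$, the mean of $(V_{k+1}(s')-P_k^0V_{k+1}(z))^2$ is at most $\mathbb V_k(z)+4H^2W_k(z)$. Now apply Lemma 6 to $\kappa_k\mathbb V_k/H^2$. The conditional second moment of $Y_t$ is at most $\sigma_k(\pi_t)^2$, where
$$\sigma_k(\pi)^2=\min\big\{2H^2,\ 2+2\,\mathbb E^{0,\pi}\mathbb V_k(z_k)+10H^2\epsilon(\pi)\big\}.$$

Since $V_{H+1}=0$ and $0\le P_k^0V_{k+1}(s,a)\le V_k(s)\le H$, every policy satisfies
$$\sum_k\mathbb E^{0,\pi}\mathbb V_k(z_k)\le\sum_k\mathbb E^{0,\pi}\big[V_k(s_k)^2-(P_k^0V_{k+1}(z_k))^2\big]\le2H\sum_k\mathbb E^{0,\pi}\big[V_k(s_k)-V_{k+1}(s_{k+1})\big]\le2H^2.$$
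By Proposition 9 and the assumed size of $m$,
$$\sum_k\mathbb E\,\sigma_k(\pi^*)^2\le7H^2.\tag{24}$$

*The estimator.* Put $x_\pi=u_\pi/\sigma_k(\pi)$, and define
$$\Lambda_1=\frac{G_{3k,k}}{(8\beta H)^2},\qquad\Lambda_{t+1}=\Lambda_t+x_{\pi_t}x_{\pi_t}^\top,\qquad\Lambda=\Lambda_{n+1},\qquad\hat w_k=\Lambda^{-1}\sum_t\frac{x_{\pi_t}Y_t}{\sigma_k(\pi_t)}.$$
Then $\|w_k\|_{\Lambda_1}\le1$. By (9), $\|x_\pi\|_{\Lambda_1^{-1}}\le2H\eta\le1$.

Apply (5) with $\lambda=d\log T$, the conditionally centered variables $Y_t/(2H)$, and the vectors $2H\sqrt\lambda\,\Lambda_1^{-1/2}x_{\pi_t}/\sigma_k(\pi_t)$. These vectors have norm at most $4H^2\eta\sqrt\lambda\le1$. The matrix in (5) is dominated by $\lambda\Lambda_1^{-1/2}\Lambda\Lambda_1^{-1/2}$. So, with probability at least $1-\delta$, the noise contributes at most $C\sqrt{d\log T}$ to $\|\hat w_k-w_k\|_\Lambda$.

The regularization contributes at most one. The errors (23) contribute at most their Euclidean norm. Therefore, for every $\pi$,
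$$|u_\pi^\top(\hat w_k-w_k)|\le\tilde e_k(\pi):=\sigma_k(\pi)\|x_\pi\|_{\Lambda^{-1}}\Big(C\sqrt{d\log T}+2H\eta\Big(\sum_t\epsilon(\pi_t)^2\Big)^{1/2}\Big).$$

The matrix $\Lambda_t$ depends only on $\mathcal F_{3H}$ and the policies already played, so the agent knows it at episode $t$. By (1) and (3),
$$\mathbb E\|x_{\pi^*}\|^2_{\Lambda^{-1}}\le\frac1n\sum_t\mathbb E\|x_{\pi^*}\|^2_{\Lambda_t^{-1}}=\frac1n\sum_t\mathbb E\|x_{\pi_t}\|^2_{\Lambda_t^{-1}}\le\frac{2d\log(1+n)}n.$$
Also, $\mathbb E\,\epsilon(\pi_t)^2=\mathbb E\,\epsilon(\pi^*)^2\lesssim1/m$. The Cauchy–Schwarz inequality, the bound $\sigma_k\le2H$ and (24) now give
$$\sum_k\mathbb E\,\tilde e_k(\pi^*)\le Cd\sqrt{H^3/n}\,\log T+\Gamma^C\eta\,m^{-1/2}.\tag{25}$$

*Conclusion.* Define the $\mathcal G_{t_0}$-measurable estimate
$$\hat v(\pi)=v^0(\pi)+\sum_k\Big(J_k^{0,\pi}(\kappa_k\phi)^\top\hat w_k-H\hat\Delta_k^\pi(R_k^\pi)\Big).$$
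By (20), (22) and (23), its error is at most
$$e(\pi)=\sum_k\big(\tilde e_k(\pi)+He_k(\pi)\big)+2H^2\eta\,\epsilon(\pi)+H^2\zeta(\pi)$$
for all $\pi$, except with probability $T^{-2}+2H\delta\le2T^{-2}$. By (25), Lemma 8 and Proposition 9,
$$\mathbb E\,e(\pi^*)\le Cd\sqrt{H^3/n}\,\log T+\Gamma^Cm^{-5/9}.$$
Theorem 2 follows from (19). ∎
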